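# On Top of Independent Priors, k Unknown Implications Cost Exactly Group Privacy for k+1 People

Claude

*Autonomous unpublished manuscript*

## Abstract

Martin, Kifer, Machanavajjhala, Gehrke and Halpern measured an attacker by the number $k$ of implications she knows, and computed the worst case for bucketized tables. We determine the worst case for every sanitization method, measuring disclosure by how well the release distinguishes two values of one person. The attacker starts from arbitrary independent beliefs about individuals. She also knows $k$ implications, certain or uncertain, each of which may mention everyone in the table. We prove that her maximum disclosure equals the sanitizer's largest loss between two tables that differ in at most $k+1$ people. When additive statistics such as bucket histograms are public, the corresponding upper bound is $k+1$ minimal changes that preserve those statistics. When the attacker knows $k$ implications and $r$ counts of her choice (exactly, as ranges, or with log-concave noise), the worst-case loss of $\varepsilon$-differential privacy is $(k+1)\,r^{(1/2+o(1))r}\varepsilon$. None of the upper bounds depends on the size of the table.

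## 1. Introduction

Suppose that a clinic publishes statistics about flu in a town, and that Rosa wants to know whether her neighbor Tom is ill. The clinic uses an $\varepsilon$-differentially private method [7]. If Rosa regards the residents as independent, the release changes her odds about Tom by a factor of at most $e^{\varepsilon}$ [14].

Rosa, however, knows three more things. If Tom has flu, then so does one of his five hundred schoolmates. Somebody in the town choir has flu. If all the night nurses have flu, then very probably one of their patients does too. These facts can join most of the town into a single dependent group, and the standard guarantee for a group of $m$ people is only $e^{m\varepsilon}$. Long implications cannot be dismissed as nearly always true, since Rosa may think flu so rare that each fact surprises her. Nor can the clinic tailor the release to her facts, because it does not know them.

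Martin et al. [16] posed this problem: bound only the *number* of facts, and protect against the worst choice. They solved it for bucketization and for the attacker's final confidence. They left open other sanitization methods, probabilistic knowledge, and the choice of richer units of knowledge.

To treat these questions we measure what the release adds to the attacker's knowledge, as in the Pufferfish framework [14]. Final confidence is unsuitable for a general theory. With $q$ possible diseases, $q-1$ facts identify Tom's disease even if nothing is published. The change of measure calls for new arguments. The reduction in [16] replaces facts by others that raise the final confidence, but this also changes the initial confidence, and it does not control the ratio.

Throughout, the attacker's facts are applied to an arbitrary product distribution. Section 2 gives the framework. In Section 3 we prove that, for every sanitizer, the worst case over $k$ implications is *exactly* the worst case over changes to $k+1$ people (Theorem 5). Rosa's odds therefore move by at most $e^{4\varepsilon}$. We then let arbitrary additive statistics be public (Theorem 9), and give a bound of $4k+1$ swaps in the random-worlds model of [16] (Theorem 11). In Section 4 we add counting facts to the language and show that $k$ implications and $r$ counts are worth $(k+1)\,r^{(1/2+o(1))r}$ people (Theorem 12). Section 5 discusses related work and Section 6 concludes.

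## 2. Framework

Let $P$ be a set of $n$ people and $S$ a finite set of sensitive values. A *table* is a vector $x\in S^P$. As in [16], identities and non-sensitive attributes are known to the attacker. In formulas, $t_i$ denotes the value of person $i$. The *distance* between two tables is the number of people on whom they differ.

### 2.1. Sanitization

A *sanitizer* $M$ assigns to each table $x$ a distribution $M(x)$ on outputs. For a distribution $\theta$ on tables, let $M(\theta)=\sum_x\theta(x)M(x)$.

**Definition 1 (Loss).** A *loss* is a function $D$ from pairs of output distributions to $[0,\infty]$ that is lower semicontinuous in total variation and satisfies, for all finite mixtures,
$$D\Big(\sum_j\lambda_j\alpha_j,\ \sum_j\lambda_j\beta_j\Big)\le\max_j D(\alpha_j,\beta_j).\tag{1}$$

The main example is $D_\infty(\alpha,\beta)=\sup_E\ln(\alpha(E)/\beta(E))$, over events $E$ with $\alpha(E)>0$. A sanitizer is *$\varepsilon$-differentially private* if $D_\infty(M(x),M(x'))\le\varepsilon$ for tables at distance one. Other losses are the Rényi divergences and $\sup_E(\alpha(E)-e^\varepsilon\beta(E))$, which defines $(\varepsilon,\delta)$-privacy.

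### 2.2. Background Knowledge

A *literal* is a statement $t_i\in V$ with $V\subseteq S$. A *clause* is a disjunction of any number of literals. Each basic implication $(\bigwedge_i A_i)\to(\bigvee_j B_j)$ of [16] is a clause.

**Definition 2 (Implications).** An *implication* is a function on tables that equals $1$ where some clause holds and a constant $\eta\in[0,1]$ elsewhere. It is *certain* if $\eta=0$. It is *simple* if its clause is $(t_i=v)\to(t_j=v')$.

**Definition 3 (Counts).** A *count* is a function $h(c(x))$. Here $c(x)=|\{i:x_i\in V_i\}|$ for arbitrary, possibly empty, sets $V_i\subseteq S$. The function $h:\mathbb Z\to[0,\infty)$ is log-concave, meaning that its support is an interval and $h(m)^2\ge h(m-1)h(m+1)$.

A count can express an exact value, a range, or an observation with Laplace or Gaussian noise.

Let $\Theta_{k,r}$ be the set of distributions
$$\theta(x)\ \propto\ W(x)\prod_{i\in P}\mu_i(x_i),$$
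where the $\mu_i$ are arbitrary distributions on $S$, and $W$ is a product of at most $k$ implications and at most $r$ counts. Write $\Theta_k=\Theta_{k,0}$. The $\mu_i$ may be point masses, so knowledge of individual records is free.

An *additive statistic* is a function $F(x)=\sum_i f_i(x_i)$ with values in a real vector space of any dimension. Bucketizations and collections of marginals are examples. Let $\Theta_k^F$ consist of the members of $\Theta_k$ conditioned on a value of $F$. These attackers have already seen $F$.

### 2.3. Disclosure

For a target $p\in P$, let $\theta^s$ be $\theta$ conditioned on $t_p=s$.

**Definition 4 (Maximum disclosure).**
$$\operatorname{Disc}_D(M,\Theta)=\sup D\big(M(\theta^s),M(\theta^{s'})\big).$$
The supremum is over $\theta\in\Theta$, targets $p$, and values $s\ne s'$ that $t_p$ takes with positive probability.

We write $\operatorname{Disc}_\infty$ when $D=D_\infty$. By Bayes' rule, $\operatorname{Disc}_\infty\le\varepsilon$ says that the release changes no attacker's odds between two values of a person by a factor greater than $e^\varepsilon$.

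All our upper bounds come from couplings. Suppose that $\theta^s$ and $\theta^{s'}$ can be coupled so that the pair of tables always lies in a set $R$. Then (1) gives
$$D\big(M(\theta^s),M(\theta^{s'})\big)\le\max_{(x,x')\in R}D(M(x),M(x')).\tag{2}$$
If a pair of distributions is a mixture of other pairs, it suffices to couple each of those pairs.

## 3. Measuring And Limiting Disclosure

### 3.1. The exact worst case

**Theorem 5.** *For every sanitizer $M$, loss $D$ and $k\ge0$,*
$$\operatorname{Disc}_D(M,\Theta_k)=\max\{D(M(x),M(x')):\ 1\le\operatorname{dist}(x,x')\le k+1\}.$$
*The supremum on the left is unchanged if the implications must be certain, simple, and have a common consequent.*

The upper bound rests on two lemmas. The first removes the $\mu_i$, and the second constructs the coupling.

Fix $p,s,s'$. A *cube* consists of a set $U\ni p$ of people, two distinct values $v_i^{+},v_i^{-}$ for each $i\in U$, and one value for everyone else. We require $v_p^+=s$ and $v_p^-=s'$. Each $y\in\{\pm1\}^U$ then selects a table $x(y)$.

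A set $T\subseteq\{\pm1\}^U$ has *degree at most $d$* if $T=\{y:q(y)\ne0\}$ for a real polynomial $q$ of degree at most $d$. It has *width at most $w$* if each $y\in T$ has a set of at most $w$ coordinates such that every vector agreeing with $y$ there lies in $T$. Both properties pass to $-T$.

**Lemma 6 (Folding).** *Let $\theta(x)\propto W(x)H(x)\prod_i\mu_i(x_i)$, where $W$ is a product of at most $k$ implications and $H\ge0$ is arbitrary. Then $(\theta^s,\theta^{s'})$ is a mixture of pairs of the form (law of $x(Y)$, law of $x(-Y)$). In each pair, $Y$ is distributed on some cube with probabilities proportional to*
$$\mathbf 1_T(y)\,H(x(y))\,H(x(-y)),$$
*where $T\subseteq\{y:y_p=1\}$ has degree at most $k+1$ and width at most $2k+1$.*

*Proof.* Draw $X\sim\theta^s$ and $X'\sim\theta^{s'}$ independently, and condition on all the unordered pairs $\{X_i,X_i'\}$. This determines a cube, with $X=x(Y)$ and $X'=x(-Y)$. The products $\mu_i(X_i)\mu_i(X_i')$ are now constant. So the conditional law of $Y$ is proportional to
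$$\mathbf 1[y_p=1]\ W(x(y))W(x(-y))\ H(x(y))H(x(-y)).$$

Consider one implication $\psi$, with constant $\eta$. If its clause is constant on the cube, it contributes a constant factor. Otherwise the clause is equivalent on the cube to $\bigvee_{i\in I}(\sigma_iy_i=1)$, for some nonempty $I\subseteq U$ and signs $\sigma_i$. Let $E$ be the set of $y$ for which the numbers $\sigma_iy_i$, $i\in I$, are not all equal. On $E$, both $x(y)$ and $x(-y)$ satisfy the clause. Off $E$, exactly one does. Hence
$$\psi(x(y))\,\psi(x(-y))=\eta+(1-\eta)\mathbf 1_E(y).$$

The set $E$ has width at most $2$. It also has degree at most $1$: for any fixed $j\in I$, the linear form
$$(|I|-1)\,\sigma_jy_j-\sum_{i\in I\setminus\{j\}}\sigma_iy_i$$
vanishes exactly when all the $\sigma_iy_i$ are equal.

Expand the product over the implications and discard terms of total weight zero. This gives a mixture in which each $T$ is the intersection of $\{y:1+y_p\neq0\}$ with at most $k$ such sets $E$. Degree and width are subadditive under intersection. ∎

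**Lemma 7 (Matching).** *If $T\subseteq\{\pm1\}^m$ has degree at most $d$, there is a bijection from $T$ to $-T$ that changes at most $d$ coordinates of each point.*

*Proof.* Assume that $T$ is nonempty, and let $q$ be a multilinear polynomial of degree at most $d$ that defines it. Let $Q$ be the diagonal matrix indexed by $\{\pm1\}^m$ with entries $q(y)$. Put
$$G_\omega=\begin{pmatrix}\cos\omega&-\sin\omega\\ \sin\omega&\cos\omega\end{pmatrix}^{\otimes m},\qquad N_\omega=G_\omega\,Q\,G_\omega^{\top}.$$

Each monomial of $q$ contributes to $Q$ a tensor product with at most $d$ factors other than the identity. Conjugation by $G_\omega$ leaves identity factors unchanged. Thus $N_\omega[y,y']=0$ whenever $y$ and $y'$ differ in more than $d$ coordinates.

Because $q$ vanishes off $T$, the submatrix with rows $T$ and columns $-T$ is a product of square matrices:
$$N_\omega[T,-T]=G_\omega[T,T]\ Q[T,T]\ \big(G_\omega[-T,T]\big)^{\top}.$$
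The middle factor is invertible. The first is the identity at $\omega=0$. The last is a signed permutation matrix at $\omega=\pi/2$. So the determinants of the outer factors are nonzero trigonometric polynomials in $\omega$, and some $\omega$ is a root of neither.

For that $\omega$ we have $\det N_\omega[T,-T]\neq0$. Any nonzero term in the permutation expansion of this determinant gives the required bijection. ∎

*Proof of Theorem 5.* Apply Lemma 6 with $H=1$. In each pair, $Y$ is uniform on $T$ and $-Y$ is uniform on $-T$. Lemma 7 couples these two laws within distance $k+1$, and the coupled tables always differ at $p$. The upper bound follows from (2).

For the lower bound, let $x$ and $x'$ differ exactly on $U$, with $1\le|U|\le k+1$, and choose $p\in U$. Outside $U$, let $\mu_i$ be the point mass at $x_i$. On $U$, let $\mu_i(x_i')=\delta$ and $\mu_i(x_i)=1-\delta$. Give the attacker the certain implications
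$$(t_i=x_i)\to(t_p=x_p),\qquad i\in U\setminus\{p\}.$$
Given $t_p=x_p'$, the table is $x'$. Given $t_p=x_p$, its law tends to the point mass at $x$ as $\delta\to0$. By lower semicontinuity, $\operatorname{Disc}_D(M,\Theta_k)\ge D(M(x),M(x'))$. ∎

The publisher can now enforce a threshold without searching over attackers.

**Corollary 8.**

1. *Every $\varepsilon$-differentially private $M$ has $\operatorname{Disc}_\infty(M,\Theta_k)\le(k+1)\varepsilon$. Randomized response attains this when $n\ge k+1$.*
2. *If two sanitizers use independent randomness, then $\operatorname{Disc}_\infty(\cdot,\Theta_k)$ for their joint release is at most the sum of its values for the separate releases.*

*Proof.* Use Theorem 5. The loss $D_\infty$ satisfies the triangle inequality and is additive on product distributions. Randomized response perturbs each record independently, and loses exactly $m\varepsilon$ at distance $m$. ∎

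### 3.2. Public buckets and marginals

We next bound what a release discloses beyond a public additive statistic $F$. Say that distinct tables $x,x'$ with $F(x)=F(x')$ differ by a *move* if no nonempty proper subset of the changes from $x$ to $x'$ preserves $F$. Such pairs are the induced neighbors of [11, 13]. Let $\varepsilon_F(M)$ be the largest value of $D_\infty(M(x),M(x'))$ over them.

**Theorem 9.** *Let $F$ be additive and $\theta\in\Theta_k^F$. Then $\theta^s$ and $\theta^{s'}$ can be coupled so that the tables always differ by at most $k+1$ moves on disjoint sets of people. Moreover, for every $M$,*
$$\varepsilon_F(M)\le\operatorname{Disc}_\infty(M,\Theta_k^F)\le(k+1)\,\varepsilon_F(M).$$

A level set of $F$ can have large degree, so Lemma 7 does not apply directly. We first break it into cubes whose coordinates are moves. Given vectors $a_i$ for $i\in U$, and $V\subseteq U$, put
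$$Z_V=\Big\{y\in\{\pm1\}^V:\sum_{i\in V}y_ia_i=0\Big\}.$$
This set is closed under negation. Call $V$ a *block* if $|Z_V|=2$.

**Lemma 10.** *Let $T\subseteq\{\pm1\}^U$ have degree at most $d$, with $T\cap Z_U\ne\emptyset$. The uniform laws on $T\cap Z_U$ and $-(T\cap Z_U)$ can be coupled so that the two vectors $y,y'$ always differ on a union of at most $d$ disjoint blocks $V$, each with $y|_V\in Z_V$.*

*Proof.* We claim that the uniform law on $Z_U$ is a mixture of uniform laws on products $Z_{V_1}\times\dots\times Z_{V_\ell}$, where the $V_j$ are blocks that partition $U$. We use induction on $|U|$. The claim is trivial if $U$ is empty or a block, so suppose $|Z_U|>2$.

For $y\in Z_U$ and $V\subseteq U$, we have $y\in Z_V\times Z_{U\setminus V}$ exactly when negating $y$ on $V$ gives a member of $Z_U$. Every $y\in Z_U$ therefore has exactly $|Z_U|$ such sets $V$, including $\emptyset$ and $U$. Hence
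$$(|Z_U|-2)\,\mathbf 1_{Z_U}=\sum_{\emptyset\ne V\subsetneq U}\mathbf 1_{Z_V\times Z_{U\setminus V}}.$$
Applying the induction hypothesis to both factors of each nonempty product proves the claim.

Conditioning on $T$, we see that the uniform law on $T\cap Z_U$ is a mixture of uniform laws on sets $T\cap C$, with $C=Z_{V_1}\times\dots\times Z_{V_\ell}$. Identify $C$ with $\{\pm1\}^\ell$, using one sign per block. Each $y_i$ is plus or minus the sign of its block. So the identification commutes with negation, and $T\cap C$ has degree at most $d$ in the block signs. Lemma 7 matches $T\cap C$ to $-(T\cap C)$ by negating at most $d$ blocks. ∎

*Proof of Theorem 9.* Apply Lemma 6 with $H=\mathbf 1[F=b]$, where $b$ is the known value, and let $a_i=f_i(v_i^+)-f_i(v_i^-)$. The sum $F(x(y))+F(x(-y))$ is constant on a cube, and equals $2b$ on every cube that occurs. The difference $F(x(y))-F(x(-y))$ is $\sum_iy_ia_i$. So $Y$ is uniform on $T\cap Z_U$, and Lemma 10 applies with $d=k+1$.

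Negating a block $V$ with $y|_V\in Z_V$ preserves $F$. If negating a nonempty proper subset of $V$ also preserved $F$, then $Z_V$ would have a third element. Each block is therefore a move. The upper bound follows from (2) and the triangle inequality.

For the lower bound, let $x,x'$ differ by a move, and let $\mu_i$ be uniform on $\{x_i,x_i'\}$. Conditioning on $F=F(x)$ leaves only $x$ and $x'$. Take as the target any person on whom they differ. ∎

When $F$ lists the histograms of a bucketization, the changes within a bucket form a directed multigraph on $S$ with equal in-degrees and out-degrees. A move is then one directed cycle: a few people in one bucket, with distinct values, pass those values around.

For $S=\{0,1\}$ a move is a *swap*, an exchange of values between two people in one bucket. In this case the answer is again exact for every $M$ and $D$:

*The maximum disclosure is the largest loss between distinct tables that differ by at most $k+1$ disjoint swaps.*

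Only the lower bound needs checking. Use the $\mu_i$ from the proof of Theorem 5. Let $V$ be the set of at most $k+1$ people with $x_i=0$ and $x_i'=1$. Choose $p\in V$ and impose $(t_i=0)\to(t_p=0)$ for $i\in V\setminus\{p\}$. Given $t_p=1$, everyone in $V$ has value $1$, and the histograms force the table to be $x'$. Given $t_p=0$, the law tends to the point mass at $x$. Taking $M$ to be randomized response shows that the factor $k+1$ in Theorem 9 cannot be improved.

### 3.3. Random worlds and data swapping

A cycle may involve $|S|$ people. Under the random-worlds assumption of [16], this dependence on $|S|$ disappears.

**Theorem 11.** *Let $\theta$ be the uniform law on the tables consistent with a bucketization, reweighted by at most $k$ implications. Then $\theta^s$ and $\theta^{s'}$ can be coupled within $4k+1$ swaps. Hence a sanitizer whose $D_\infty$-loss is at most $\varepsilon$ per swap discloses at most $(4k+1)\varepsilon$ to such an attacker.*

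*Proof.* Let $\Omega_s$ be the set of consistent tables with $t_p=s$. Write each implication as $\eta+(1-\eta)\mathbf 1[\text{clause}]$ and expand. This shows that $\theta^s$ is a mixture of uniform laws on sets $E\subseteq\Omega_s$, each defined by at most $k$ clauses. Multiplying the numbers of true literals in these clauses gives a polynomial of degree at most $k$ in the indicators $\mathbf 1[t_i=v]$. Within $\Omega_s$, it is nonzero exactly on $E$.

Let $\Gamma$ be the group of permutations of people that preserve the buckets and fix $p$. It acts transitively on $\Omega_s$. For $\sigma\in\Gamma$, the set $\sigma E$ is also defined by a polynomial of degree at most $k$.

Let $\tau\in\Gamma$ be a product of disjoint transpositions. Partition $\Omega_s$ into the orbits of the group that these transpositions generate. Each orbit is a copy of $\{\pm1\}^m$, with one coordinate for each transposition that exchanges unequal values. On the orbit, $\tau$ acts as negation, and each indicator depends on at most one coordinate. Applying Lemma 7 to each orbit gives a bijection $E\to\tau E$ that uses at most $k$ swaps per table.

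Every $\sigma\in\Gamma$ is a product of two such elements $\tau$, since each cycle is a product of two reflections. So there is a bijection $E\to\sigma E$ that uses at most $2k$ swaps. Choose $\sigma$ uniformly and apply its bijection to an independent uniform member of $E$. By transitivity, the result is uniform on $\Omega_s$. Thus $\theta^s$ is within $2k$ swaps of the uniform law on $\Omega_s$, and likewise for $s'$.

Finally, take a uniform member of $\Omega_s$ and swap $p$ with a uniformly chosen person in the same bucket who has value $s'$. The law of the result is $\Gamma$-invariant, hence uniform on $\Omega_{s'}$. Composing the three couplings gives $4k+1$. ∎

Bailie, Gong and Meng [3] prove a per-swap guarantee of this kind for a form of data swapping. Theorem 11 converts it into a guarantee against unknown implications.

## 4. Richer Units Of Knowledge

### 4.1. The price of counts

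We now let the attacker choose counts that the publisher does not know. Let $\rho(k,r)$ be the supremum of $\operatorname{Disc}_\infty(M,\Theta_{k,r})/\varepsilon$ over all $n$, $S$, $\varepsilon>0$ and $\varepsilon$-differentially private $M$. By Corollary 8, $\rho(k,0)=k+1$.

Let $\chi(r)$ be the largest absolute value of an entry in the inverse of an invertible $r\times r$ zero-one matrix. Alon and Vũ [1] proved that $\chi(r)=r^{(1/2+o(1))r}$.

**Theorem 12.** *Let $k\ge0$, $r\ge1$, and $C_r=4+2(r+1)3^r r^{r/2}$. For every $\theta\in\Theta_{k,r}$, the laws $\theta^s$ and $\theta^{s'}$ can be coupled within distance $(k+1)C_r$. Moreover,*
$$\tfrac12(k+1)\,\chi(r)\le\rho(k,r)\le(k+1)\,C_r.$$
*In particular, $\rho(k,r)=(k+1)\,r^{(1/2+o(1))r}$ as $r\to\infty$, uniformly in $k$.*

Lemma 10 needs exact equalities. For ranges and noise we use the following criterion.

**Lemma 13 (Exchange).** *Let $\alpha,\beta$ be finitely supported distributions on $\mathbb Z^m$. Call $\Delta\in\mathbb Z^m$ reducible if there is a nonzero $g\in\mathbb Z^m$ with*
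$$\alpha(z+g)\,\beta(z+\Delta-g)\ge\alpha(z)\,\beta(z+\Delta)\quad\text{for all }z.\tag{3}$$
*Then there is a coupling $(z,z')$ of $\alpha$ and $\beta$ in which $z'-z$ is never reducible.*

*Proof.* Fix one $g=g(\Delta)$ for each reducible $\Delta$. Let $K$ be the set of pairs of distributions, supported within the supports of $\alpha$ and $\beta$ respectively, that satisfy all the resulting inequalities (3). It is a compact subset of a finite-dimensional space, and it contains $(\alpha,\beta)$.

Take $(\phi,\psi)\in K$, sample from $\phi$ and $\psi$ independently, and condition on the sum $c$ of the samples. This writes $(\phi,\psi)$ as a mixture of the pairs
$$\phi_c(z)\propto\phi(z)\psi(c-z),\qquad\psi_c(z')\propto\phi(c-z')\psi(z').$$
Each of these pairs lies in $K$. Indeed, (3) for $(\phi_c,\psi_c)$ at $z$ is the product of (3) for $(\phi,\psi)$ at $z$ and at $c-z-\Delta$.

An extreme point of the convex hull of $K$ lies in $K$, and so it equals each of its pairs $(\phi_c,\psi_c)$. Let $c$ be the sum of the lexicographically largest points of its two supports. This sum arises in only one way, so the extreme point is a pair of point masses, say at $z$ and $z'$. If $z'-z$ were reducible, (3) would read $0\ge1$.

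By Minkowski's theorem, $(\alpha,\beta)$ is a mixture of such extreme points. This mixture is the coupling. ∎

*Proof of Theorem 12, upper bound.* Apply Lemma 6, with $H$ the product of the counts. Fix one of the resulting pairs and put $w=2k+1$.

**Profiles.** Changing $y_i$ from $-1$ to $1$ changes the $r$ counted quantities by a fixed vector in $\{-1,0,1\}^r$, which we call the *type* of $i$. Let $n_a$ be the number of people of type $a$ in $U$. The *profile* of $y$ is the vector $z$ in which $z_a$ is the number of people of type $a$ with $y_i=1$. Let $A$ be the $r\times3^r$ matrix whose columns are the types.

Each counted quantity has a constant sum over $x(y)$ and $x(-y)$. Products and reflections of log-concave functions are log-concave. Therefore
$$H(x(y))H(x(-y))=\prod_{j=1}^rH_j((Az)_j)$$
with each $H_j$ log-concave. Let $u(z)$ and $u'(z)$ be the numbers of members of $T$ and of $-T$ with profile $z$. The displayed weight is invariant under $y\mapsto-y$, so the profiles of $Y$ and $-Y$ have laws
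$$\alpha(z)\propto u(z)\prod_jH_j((Az)_j),\qquad\beta(z)\propto u'(z)\prod_jH_j((Az)_j).$$

**One exchange.** Since $T$ has width at most $w$, a member with profile $z$ has at least $n_a-z_a-w$ coordinates of type $a$ that can each be raised without leaving $T$. Each resulting vector arises in at most $z_a+1$ ways. Together with the same argument for lowering a coordinate in $-T$, this gives
$$(z_a+1)\,u(z+e_a)\ge(n_a-z_a-w)\,u(z),$$
$$(n_a-z_a'+1)\,u'(z'-e_a)\ge(z_a'-w)\,u'(z').$$
If $z_a'-z_a\ge w+1$, then $z_a'-w\ge z_a+1$ and $n_a-z_a-w\ge n_a-z_a'+1$. Hence
$$u(z+e_a)\,u'(z'-e_a)\ge u(z)\,u'(z'),\tag{4}$$
which is trivial when the right side is zero. By symmetry, (4) holds with $-e_a$ in place of $e_a$ when $z_a-z_a'\ge w+1$.

**Long differences are reducible.** We use the conformal decomposition theorem [18]. It says that a vector in a subspace $L\subseteq\mathbb R^N$ is a nonnegative combination of at most $\dim L$ nonzero vectors of $L$ with minimal support, each of which has the sign of the given vector wherever it is nonzero.

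Apply this to $L=\ker[A\mid-I]$, which has dimension $3^r$. For any $\Delta$ we get
$$(\Delta,A\Delta)=\sum_{\ell}\lambda_\ell\,(g_\ell,Ag_\ell)$$
with at most $3^r$ terms. A vector of minimal support in $L$ has at most $r+1$ nonzero entries. By Cramer's rule we may scale it so that they are, up to sign, $r\times r$ minors of $[A\mid -I]$. By Hadamard's inequality these are integers of absolute value at most $r^{r/2}$.

Suppose that some $\lambda_\ell\ge w+1$, and let $g=g_\ell$. Whenever $g_a\neq0$, it has the sign of $\Delta_a$, and $|\Delta_a|\ge(w+1)|g_a|$. Move from $(z,z+\Delta)$ to $(z+g,z+\Delta-g)$ by unit exchanges. Before each exchange in coordinate $a$, the gap in that coordinate is at least
$$|\Delta_a|-2(|g_a|-1)\ge(w-1)|g_a|+2\ge w+1.$$
So (4) applies at every step, and the product $uu'$ does not decrease.

Also, $(Ag)_j$ lies between $0$ and $(A\Delta)_j$. By log-concavity, the product of the two values of $H_j$ is at least as large at $(z+g,z+\Delta-g)$ as at $(z,z+\Delta)$. Thus (3) holds and $\Delta$ is reducible.

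Lemma 13 now couples the profiles so that always
$$\|z'-z\|_1\le2(k+1)(r+1)3^rr^{r/2}.\tag{5}$$

**From profiles to tables.** Let $\Phi_z$ be the set of all sign vectors with profile $z$. Given its profile $z$, the vector $Y$ is uniform on $T\cap\Phi_z$. We claim that this law can be coupled with the uniform law on $\Phi_z$ within distance $2(k+1)$.

Sample from the two laws independently. Condition on the set $U'$ where the samples differ and on their common values elsewhere. On $U'$ the second sample is the negative of the first, and the first is uniform on $T'\cap Z_{U'}$. Here $T'$ is a restriction of $T$, so it has degree at most $k+1$, and $Z_{U'}$ is defined by giving each person the unit vector indexed by his type. The blocks are pairs of people of the same type, so Lemma 10 proves the claim. The same argument applies to $-T$ and $z'$.

The uniform laws on $\Phi_z$ and $\Phi_{z'}$ can be coupled within distance $\|z'-z\|_1$. To do so, order each type $a$ at random and give the sign $+1$ to its first $z_a$, respectively $z_a'$, members. Composing these couplings and using (5) gives distance at most $(k+1)C_r$. By (2), $\rho(k,r)\le(k+1)C_r$. ∎

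*Proof of Theorem 12, lower bound.* Choose an invertible zero-one matrix $B$ and an index $j$ such that $v=B^{-1}e_j$ has an entry of absolute value $\chi(r)$. Let $\lambda$ be the least positive integer for which $\lambda v$ is integral, and put
$$N=\lambda\max\{1,\lfloor(k+1)/\lambda\rfloor\}\ge(k+1)/2.$$

Take $S=\{0,1\}$. Create $N$ people, called *anchors*, with vector $a_i=-e_j$. For each column $B_\ell$, create $N|v_\ell|$ people with vector $a_i=\operatorname{sgn}(v_\ell)B_\ell$. Then $n\ge N\chi(r)$.

The attacker knows that $\sum_it_ia_i=0$. Each of these $r$ equations is an exact count: take $V_i=\{1\}$, $\{0\}$ or $\emptyset$ according as the coefficient of $t_i$ is $1$, $-1$ or $0$.

Suppose that $N'$ anchors have value $1$. Since $B$ is invertible, exactly $N'|v_\ell|$ people in group $\ell$ have value $1$. In particular, $\lambda$ divides $N'$.

Let $p$ be an anchor. If $\lambda>k+1$, then $N=\lambda$, and $t_p=1$ forces $N'=N$. Otherwise $N\le k+1$, and we force the same conclusion with the implications $(t_i=0)\to(t_p=0)$ for the other anchors $i$. In both cases, $t_p=1$ forces the all-ones table.

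Take $\mu_i(1)=\delta$ for everyone and let $\delta\to0$. Given $t_p=0$, the law tends to the point mass at the all-zeros table. Randomized response therefore has maximum disclosure at least $n\varepsilon\ge\frac12(k+1)\chi(r)\varepsilon$. ∎

### 4.2. Other formulas

Martin et al. note that a formula in disjunctive normal form may need exponentially many implications. If its terms are short, it is nevertheless cheap.

**Proposition 14.** *Suppose that the attacker also knows, with certainty, a disjunction of any number of terms, each a conjunction of at most $d$ literals. Then the upper bounds of Theorems 5 and 9 hold with $k+2d+1$ in place of $k+1$.*

*Proof.* Include the indicator of the formula in $H$ in Lemma 6. On a cube, the number of true terms is a polynomial $q(y)$ of degree at most $d$. The new factor is $\mathbf 1[q(y)q(-y)\ne0]$, and absorbing it into $T$ adds at most $2d$ to the degree. ∎

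Some limit on the terms is necessary. Consider the single rule "if $t_p=1$, then everyone has value $1$". With $\mu_i(1)\to0$, it makes randomized response disclose $n\varepsilon$. Its consequent is also an exact count. So counts can be used alongside implications at a price independent of $n$, but they cannot be used as atoms inside implications at any such price.

## 5. Related Work

The language of implications and the worst-case question come from [16]. Chen, LeFevre and Ramakrishnan [6] refine the parameter $k$ into several kinds of knowledge. Both papers study the attacker's final confidence. In [16], simple implications with a common consequent are shown to be extremal for that measure. Theorem 5 finds the same extremal form for a different measure, provided that the individual beliefs are also chosen adversarially.

Kifer and Machanavajjhala showed that correlations can defeat differential privacy [13]. Our Definition 4 follows their Pufferfish framework [14], and the case $k=0$, $D=D_\infty$ of Theorem 5 is theirs. He, Machanavajjhala and Ding [11] consider constraints known to the publisher. They show that protecting induced neighbors is necessary and conjecture that it suffices. The case $k=0$ of Theorem 9 gives sufficiency for additive constraints when all pairs of values are secret. Our concern is the further $k$ facts that the publisher does not know.

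Song, Wang and Chaudhuri [19] calibrate noise to the $\infty$-Wasserstein distance between conditional laws, which is the idea behind (2). Their comparison with group privacy uses whole dependent groups. That already gives $k+1$ for simple implications, but gives $n$ for one long implication. Ghosh and Kleinberg [10] bound inferential privacy for priors that are positively affiliated or have small influences. Our attackers need have neither property. Bai et al. [2] show that composition of Pufferfish guarantees requires inequalities in the style of differential privacy. For $\Theta_k$, Theorem 5 shows that such inequalities hold automatically.

Conditioning two samples on their unordered pairs is the folding method used for the van den Berg–Kesten–Reimer inequality [5, 17]. That inequality, together with Hall's theorem, yields the weaker bound $2k+1$ in Theorem 5. Bansal, Lovett and Sinha [4] derive other couplings from a version of Reimer's lemma. The proof of Lemma 7 is in the spirit of Reimer's tensor-product argument, and our notion of degree is de Wolf's nondeterministic degree [20]. Rank and matching arguments for low-degree polynomials also appear in work on correlation bounds [15]. Lemma 13 is modeled on Holley's criterion [12]. Repeated folding, which underlies Lemmas 10 and 13, was used by Gandolfi [9] to prove correlation inequalities. The use of conformal decompositions follows sensitivity theory for integer programs [8].

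## 6. Conclusions

For attackers who start from independent beliefs, the number of implications they know determines their worst-case power against every sanitizer. Allowing the implications to be long, overlapping or uncertain adds nothing to that power. Counting facts are much more expensive, but their price is still independent of the size of the table, and the dependence on $k$ stays linear.

Three questions remain open. Theorem 9 has the best possible factor, but for general $F$ and $k\ge1$ we do not have an exact formula for each sanitizer. We do not know the best constant in Theorem 11. Finally, the lower bound in Theorem 12 uses counts that overlap in an intricate way, and it would be useful to know the price of structured families of range and noisy counts, such as geographic hierarchies.
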